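# Sharp error bounds for monotone polynomial symmetric cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best exponents in error bounds for solvable symmetric cone complementarity problems whose mapping is a polynomial of degree at most $p$ ($p$ odd) and is monotone on the whole space. Let the Euclidean Jordan algebra have rank $r$ and $m$ simple factors, and put $\theta=(p+1)2^{r-m}$. On every bounded set, the distance to the solution set is at most a constant times the power $1/(\theta-1)$ of the natural residual, or of any residual in the Kanzow–Kleinmichel class. No uniqueness, strict complementarity or constraint qualification is assumed, and the exponent is best possible for every algebra and every odd $p$. It equals $1/p$ for the nonnegative orthant in any dimension, and $1/(2^n-1)$ for linear semidefinite problems of order $n$. For the residual formed by infeasibility and the complementarity gap, the best exponent is $1/\theta$. We also find the best exponent for that residual in terms of the defect of strict complementarity. If the problem has a strictly feasible point, a regularized smooth merit function gives a global error bound.

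## 1. Introduction

Let $(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra of rank $r$ with $m$ simple factors, and let $\mathcal K$ be its cone of squares. For mappings $G,F$ from a Euclidean space $\mathbb E$ to $\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for $\zeta\in\mathbb E$ with

$$G(\zeta)\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle G(\zeta),F(\zeta)\rangle=0. \tag{1}$$

We write $S$ for its solution set. Algorithms for (1) measure progress by a residual. Common choices come from the natural residual function $\phi_{\rm NR}(x,y):=x-(x-y)_+$ and from the Kanzow–Kleinmichel class [8]

$$\phi_\tau(x,y):=\big(x^2+y^2+(\tau-2)\,x\circ y\big)^{1/2}-(x+y),\qquad \tau\in(0,4),$$

which contains the Fischer–Burmeister function at $\tau=2$. We shall use the merit functions

$$f_\tau(\zeta):=\tfrac12\|\phi_\tau(G(\zeta),F(\zeta))\|^2,\qquad \hat f_\tau(\zeta):=f_\tau(\zeta)+\tfrac12\|(G(\zeta)\circ F(\zeta))_+\|^2,$$

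and the gap residual

$$\rho(\zeta):=\|G(\zeta)_-\|+\|F(\zeta)_-\|+\max\{0,\langle G(\zeta),F(\zeta)\rangle\}.$$

Pan and Chen [15], continuing the work of Liu, Zhang and Wang [12], proved that $\|\phi_\tau\|^2$ has a Lipschitz continuous gradient. Their error bound for a regularized merit function assumes the joint uniform Cartesian P-property. This property allows at most one solution, and on a simple algebra it is strong monotonicity. For monotone problems with a strictly feasible point they obtained bounded level sets, but no error bound. This leaves open what a small merit value says about the distance to $S$ when the problem is merely monotone.

Some restriction on the data is necessary, since a smooth increasing function may be flat at its zero. We answer the question for polynomial data, under the following standing assumption.

**Assumption 1.1.** The set $S$ is nonempty, $p$ is an odd positive integer, and one of the following holds.

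(A1) $p=1$, the mappings $G,F$ are affine, and $\langle G(\zeta)-G(\zeta'),F(\zeta)-F(\zeta')\rangle\ge0$ for all $\zeta,\zeta'$.

(A2) $\mathbb E=\mathbb V$, $G(\zeta)=a+\Pi\zeta$ and $F(\zeta)=T(G(\zeta))-(\zeta-\Pi\zeta)$. Here $a\in\mathbb V$, $\Pi$ is the orthogonal projection onto a subspace, and $T:\mathbb V\to\mathbb V$ is a polynomial mapping of degree at most $p$ that is monotone on $\mathbb V$.

With $a=0$ and $\Pi$ the identity, (A2) is the standard problem $\zeta\in\mathcal K$, $T(\zeta)\in\mathcal K$, $\langle\zeta,T(\zeta)\rangle=0$. With $T=\nabla g$, it is the KKT system for minimizing a convex polynomial $g$ over an affine section of $\mathcal K$, written as in [3].

For the linear problem on the nonnegative orthant the answer is classical. The natural residual gives a local error bound with exponent $1$ by Robinson's theorem [16], and $\rho$ gives one with exponent $1/2$ by the theorem of Mangasarian and Shiau [14]. For polynomial data on the orthant, Li, Mordukhovich and Pham [10] gave explicit exponents without monotonicity. These decrease exponentially with the dimension, as do the exponents in [9] for convex polynomials. On nonpolyhedral cones, error bounds are known under regularity conditions [19] and, for conic programs, under strict complementarity [4].

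The closest earlier results concern linear feasibility problems. Sturm [18] proved Hölder error bounds for linear matrix inequalities without constraint qualifications. Lourenço [13] extended them to symmetric cones, where the worst exponent is $2^{-(r-m)}$; see [11] for optimal exponents on other cones. These proofs take one square root for each step of facial reduction. They suffice for minimization over $\mathcal K$, where only one copy of the cone has to be reduced. In (1), however, the two cone constraints are coupled, and the general estimate for $\mathcal K\times\mathcal K$ allows $2(r-m)$ steps.

In this paper we find the exact exponents. Put

$$d:=r-m,\qquad \theta:=(p+1)2^d .$$

In Section 5 we prove that, on every bounded set,

$$\operatorname{dist}(\zeta,S)\le C\,\|\phi(G(\zeta),F(\zeta))\|^{1/(\theta-1)},\qquad \operatorname{dist}(\zeta,S)\le C\,\rho(\zeta)^{1/\theta}, \tag{2}$$

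where $\phi$ is $\phi_{\rm NR}$ or any $\phi_\tau$. The first exponent takes the following values.

| Cone | Linear problems | Degree at most $p$ |
|---|---|---|
| Nonnegative orthant, any dimension | $1$ | $1/p$ |
| One second-order cone, any dimension $\ge3$ | $1/3$ | $1/(2p+1)$ |
| Product of $m$ such cones | $1/(2^{m+1}-1)$ | $1/((p+1)2^m-1)$ |
| Positive semidefinite matrices of order $n$ | $1/(2^n-1)$ | $1/((p+1)2^{n-1}-1)$ |

We also prove a bound whose exponent does not depend on the size of the algebra. Let $r_\nu$ be the rank of the $\nu$-th simple factor, and let $G_\nu,F_\nu$ be the components of $G,F$ in that factor. The *defect* of the problem is

$$k:=\min_{\xi\in S}\ \sum_{\nu=1}^m\Big(r_\nu-\max\big\{1,\ \operatorname{rank}G_\nu(\xi)+\operatorname{rank}F_\nu(\xi)\big\}\Big). \tag{3}$$

Thus $0\le k\le d$, and $k=0$ if a strictly complementary solution exists. The second bound in (2) remains true with $\theta$ replaced by

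$$\theta_*:=\begin{cases}3\cdot 2^k&\text{if } p=1\text{ and }k\ge1,\\ (p+1)2^k&\text{otherwise.}\end{cases} \tag{4}$$

Section 6 gives global versions for strictly feasible problems. Section 7 shows that both exponents in (2) are optimal for every algebra and every odd $p$, and that $\theta_*$ is optimal for every pair $(p,k)$.

The proofs study an analytic arc along which a bound would fail. Section 3 shows that the arc has high contact with an affine space on which $G$ and $F$ are affine. Section 4 shows that its averaged Taylor polynomials are exact solutions, unless their degree lies in certain intervals. Monotonicity then limits the number of intervals that $G$ and $F$ can supply together. Orders of vanishing along a path have previously been related to facial reduction in [17].

Throughout, $x_+$ and $x_-$ are the projections of $x$ onto $\mathcal K$ and $-\mathcal K$, and $x\succeq y$ means $x-y\in\mathcal K$. The rank of an element is the number of its nonzero eigenvalues. We write $A\lesssim B$ if $A\le CB$, where $C$ may depend on the problem, on $\tau$, and on the bounded set under consideration. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to0^+$.

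## 2. Preliminaries

We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and write $\mathbb V=\mathbb V_1\times\cdots\times\mathbb V_m$ for the decomposition into simple factors. For an idempotent $c$, let $\mathbb V(c):=\{x:c\circ x=x\}$. This is a subalgebra with unit $c$ and cone of squares $\mathcal K\cap\mathbb V(c)$. The following facts are standard; see [5, Chapters III and IV] and [6,7].

(J1) A Jordan frame $e_1,\dots,e_r$ gives the orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$, with $\mathbb V_{ii}=\mathbb Re_i$. For $i\ne j$, the space $\mathbb V_{ij}$ is nonzero exactly when $e_i,e_j$ lie in the same simple factor. Its elements satisfy $e_i\circ w=e_j\circ w=w/2$ and $w^2=\frac12\|w\|^2(e_i+e_j)$. If $c=\sum_{i\in J}e_i$, then $\mathbb V(c)$ is the sum of the $\mathbb V_{ij}$ with $i,j\in J$.

(J2) If all $\lambda_i>0$, the quadratic representation of $\sum_i\lambda_ie_i$ multiplies $\mathbb V_{ij}$ by $\lambda_i\lambda_j$ and maps $\mathcal K$ onto itself.

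(J3) The faces of $\mathcal K$ are the sets $\mathcal K\cap\mathbb V(c)$. The orthogonal projection onto $\mathbb V(c)$ maps $\mathcal K$ into $\mathcal K$.

(J4) If $x,y\in\mathcal K$ and $\langle x,y\rangle=0$, then $x\circ y=0$, and $x,y$ have a common Jordan frame.

(J5) If $x\in\mathcal K$ and $x^2\succeq y^2$, then $x\succeq y$.

Let $i\neq j$, $w\in\mathbb V_{ij}$, $\|w\|^2=2$ and $\lambda\in\mathbb R$. Then

$$e_i+\lambda w+\lambda^2e_j\in\mathcal K, \tag{5}$$

because by (J1) the square of this element is $1+\lambda^2$ times the element. Its inner product with any $x\in\mathcal K$ is therefore a nonnegative quadratic in $\lambda$. Hence the Peirce components of $x$ satisfy

$$\|x_{ij}\|^2\le2\langle x,e_i\rangle\langle x,e_j\rangle\qquad(x\in\mathcal K). \tag{6}$$

We need the analytic form of the curve selection lemma.

**Lemma 2.1.** (See [2, Proposition 8.1.13].) *Let $v$ lie in the closure of a semialgebraic set $X\subset\mathbb R^n$. Then there is a real analytic mapping $\gamma:(-1,1)\to\mathbb R^n$ with $\gamma(0)=v$ and $\gamma(t)\in X$ for $0<t<1$.*

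The function $\phi_\tau$ is globally Lipschitz continuous. This follows from [15, Lemma 4.1 and Proposition 4.1], where the constant is independent of the smoothing parameter. The only other property of $\phi_\tau$ that we need is the next one. Its two inclusions appear in the proof of [15, Lemma 5.2].

**Lemma 2.2.** *Let $x,y\in\mathbb V$ and $s:=\frac{2}{4-\tau}\phi_\tau(x,y)$. Then $x+s\in\mathcal K$, $y+s\in\mathcal K$ and $\langle x+s,y+s\rangle=\frac\tau4\|s\|^2$.*

**Proof.** Put $z=x+y+\frac{4-\tau}2s\in\mathcal K$. We have $z^2=(y+\frac{\tau-2}2x)^2+\frac{\tau(4-\tau)}4x^2$. By (J5), $z-y-\frac{\tau-2}2x=\frac{4-\tau}2(x+s)$ lies in $\mathcal K$. The same argument applies to $y+s$. Expanding the identity $\|z\|^2=\|x+y\|^2-(4-\tau)\langle x,y\rangle$ gives $\langle x,y\rangle+\langle s,x+y\rangle=-\frac{4-\tau}4\|s\|^2$, which proves the last assertion. □

## 3. Monotone polynomial mappings

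A convex polynomial that is affine on a line is affine on all parallel lines; see, for example, [1]. We first prove a counterpart for monotone mappings, together with a growth estimate in the remaining directions.

**Lemma 3.1.** *Let $T:\mathbb V\to\mathbb V$ be a monotone polynomial mapping of degree at most $p$. There is a subspace $Z_T$ with the following properties.*

(a) *$T$ is affine on each translate of $Z_T$, and $\langle x-x',T(x)-T(x')\rangle=0$ when $x-x'\in Z_T$.*

(b) *On bounded sets, $\operatorname{dist}(x-x',Z_T)^{p+1}\lesssim\langle x-x',T(x)-T(x')\rangle$.*

**Proof.** The operator $\Sigma(x):=T'(x)+T'(x)^*$ is positive semidefinite. Let $Z_T:=\bigcap_x\ker\Sigma(x)$.

Suppose that, for some $x_0$ and $w$, the function $s\mapsto\langle w,T(x_0+sw)\rangle$ is a constant $\gamma$. We claim that $w\in Z_T$ and that $T'(x)w$ does not depend on $x$. Monotonicity at $x_0+v$ and $x_0+sw$ gives

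$$\langle T(x_0+sw),v\rangle\le\langle T(x_0+v),v\rangle+s\big(\gamma-\langle T(x_0+v),w\rangle\big) \tag{7}$$

for all $v$ and $s$. Taking the supremum over unit vectors $v$, we see that $T(x_0+sw)$ grows at most linearly in $s$. Thus $T(x_0+sw)=T(x_0)+sb$ for some $b$, and $\langle b,w\rangle=0$. Letting $s\to\pm\infty$ in (7) now gives

$$\langle T(x_0+v),w\rangle=\gamma-\langle b,v\rangle\qquad\text{for all }v.$$

Hence $T'(x)^*w=-b$ and $\langle w,\Sigma(x)w\rangle=0$ for every $x$. It follows that $\Sigma(x)w=0$ and $T'(x)w=b$, as claimed.

Every $w\in Z_T$ satisfies the hypothesis of the claim at every $x_0$. This proves (a), and it also shows that $\Sigma(x+w)=\Sigma(x)$ for $w\in Z_T$.

For (b), we may assume $x-x'\notin Z_T$. Write $x-x'=\lambda w+w_0$, where $\lambda>0$, $w_0\in Z_T$, and $w$ is a unit vector orthogonal to $Z_T$. Then

$$\langle x-x',T(x)-T(x')\rangle=\frac{\lambda^2}2\int_0^1q(s\lambda)\,ds,\qquad q(s):=\langle w,\Sigma(x'+sw)w\rangle=\sum_{j=0}^{p-1}q_js^j .$$

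The polynomial $q$ is nonnegative, and by the claim it is not identically zero. By compactness, $\max_j|q_j|$ is bounded away from zero, uniformly in $w$ and in bounded $x'$. Since all norms on the polynomials of degree at most $p-1$ are equivalent, for bounded $\lambda$ we obtain

$$\lambda^{p-1}\lesssim\max_j|q_j|\lambda^j\lesssim\int_0^1q(s\lambda)\,ds .\qquad\square$$

Under Assumption 1.1 there is consequently a subspace $Z\subset\mathbb E$ such that $G$ and $F$ are affine on each translate of $Z$ and, on bounded sets,

$$\operatorname{dist}(\zeta-\zeta',Z)^{p+1}\lesssim\langle G(\zeta)-G(\zeta'),F(\zeta)-F(\zeta')\rangle , \tag{8}$$

the right side being zero when $\zeta-\zeta'\in Z$. In case (A1), take the kernel of the positive semidefinite quadratic form on the right. In case (A2), take $Z=\{h:\Pi h\in Z_T\}$.

By a *triple* we mean a point $(\zeta,x,y)\in\mathbb E\times\mathcal K\times\mathcal K$. We associate with it

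$$z:=(x,y),\qquad \delta:=\operatorname{dist}(\zeta,S),\qquad \varepsilon:=\|x-G(\zeta)\|+\|y-F(\zeta)\|,\qquad \eta:=\langle x,y\rangle .$$

We also put $\Phi:=(G,F)$ and $[z,z']:=\langle x,y'\rangle+\langle x',y\rangle$. Note that $[z,z']\ge0$ for $z,z'\in\mathcal K\times\mathcal K$.

**Lemma 3.2.** (a) *Any two triples in a bounded set satisfy*

$$[z,z']+\operatorname{dist}(\zeta-\zeta',Z)^{p+1}\lesssim\eta+\eta'+(\varepsilon+\varepsilon')\big(\|\zeta-\zeta'\|+\varepsilon+\varepsilon'\big). \tag{9}$$

(b) *There is an affine subspace $\mathcal A\subset\mathbb E$, on which $\Phi$ is affine, such that $S=\{\zeta\in\mathcal A:\Phi(\zeta)\in\mathcal K\times\mathcal K\}$. Moreover, $[\Phi(\xi),\Phi(\xi')]=0$ for all $\xi,\xi'\in S$.*

(c) *On bounded sets of triples, $\operatorname{dist}(\zeta,\mathcal A)\lesssim(\eta+\varepsilon\delta+\varepsilon^2)^{1/(p+1)}+\eta+\varepsilon$.*

**Proof.** (a) We have $\langle x-x',y-y'\rangle=\eta+\eta'-[z,z']$. Since $\Phi$ is Lipschitz on bounded sets, this number differs from the right side of (8) by at most a constant times the last term of (9).

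(b) For two solutions the right side of (9) vanishes. This gives the last assertion, and $S\subset\bar\zeta+Z$ for a fixed $\bar\zeta\in S$. For $\zeta\in\bar\zeta+Z$, the right side of (8) with $\zeta'=\bar\zeta$ is zero, so $\langle G(\zeta),F(\zeta)\rangle=[\Phi(\zeta),\Phi(\bar\zeta)]$. This is an affine function on $\bar\zeta+Z$, and we let $\mathcal A$ be its zero set.

(c) Let $\zeta_1$ be the projection of $\zeta$ onto $\bar\zeta+Z$. Applying (9) with a solution nearest to $\zeta$ gives $\|\zeta-\zeta_1\|^{p+1}\lesssim\eta+\varepsilon\delta+\varepsilon^2$. Applying it with $\bar\zeta$ gives $[z,\Phi(\bar\zeta)]\lesssim\eta+\varepsilon$. Therefore

$$\operatorname{dist}(\zeta_1,\mathcal A)\lesssim|[\Phi(\zeta_1),\Phi(\bar\zeta)]|\lesssim\|\zeta-\zeta_1\|+\eta+\varepsilon .\qquad\square$$

## 4. Analytic arcs in symmetric cones

An *arc in $\mathcal K$* is a mapping $u(t)$, real analytic near $0$, with $u(t)\in\mathcal K$ for small $t\ge0$. For any analytic mapping $u$, we write $u^L$ for its Taylor polynomial of degree $L$ at $0$, and

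$$\tilde u(t):=\int_0^1u(st)\,ds$$

for its average. These two operations commute.

An arc may have rank one for every $t$. The next lemma shows that its average is nevertheless bounded below in every direction that the arc reaches. We use the convention $t^\infty=0$.

**Lemma 4.1.** *For every arc $u$ in $\mathcal K$, there are a Jordan frame $e_1,\dots,e_r$, numbers $\alpha_i\in\{0,1,2,\dots\}\cup\{\infty\}$ and $\gamma>0$ such that, for small $t>0$,*

$$u_{ij}(t)=O\big(t^{(\alpha_i+\alpha_j)/2}\big)\qquad\text{and}\qquad\tilde u(t)\succeq\gamma\sum_{i=1}^rt^{\alpha_i}e_i . \tag{10}$$

**Proof.** For $n=0,1,\dots$, let $\mathcal F_n:=\{v\in\mathcal K:\langle v,u(t)\rangle=o(t^n)\}$. These sets form a decreasing chain of faces of $\mathcal K$. By (J3), $\mathcal F_n=\mathcal K\cap\mathbb V(e-c_n)$, where $e$ is the unit and the idempotents $c_n$ increase and eventually equal some $c_\infty$.

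Put $c_{-1}=0$. Split the orthogonal idempotents $c_n-c_{n-1}$ and $e-c_\infty$ into primitive ones to obtain a Jordan frame. Set $\alpha_i=n$ if $e_i$ comes from $c_n-c_{n-1}$, and $\alpha_i=\infty$ if it comes from $e-c_\infty$. By analyticity, $\langle e_i,u(t)\rangle=O(t^{\alpha_i})$. The first assertion now follows from (6).

The arc lies in $\mathbb V(c_\infty)$. Passing to this subalgebra, we may assume that all $\alpha_i$ are finite. Let $Q_t$ be the quadratic representation of $\sum_it^{\alpha_i/2}e_i$. By the first assertion and analyticity, $A:=\lim_{t\to0^+}Q_t^{-1}u(t)$ exists, and $A\in\mathcal K$. Since $Q_{st}=Q_sQ_t$,

$$Q_t^{-1}\tilde u(t)\longrightarrow B:=\int_0^1Q_sA\,ds .$$

We claim that $B\in\operatorname{int}\mathcal K$. Otherwise $\langle v,B\rangle=0$ for some nonzero $v\in\mathcal K$. The integrand $\langle v,Q_sA\rangle$ is nonnegative, so

$$\sum_{i\le j}s^{(\alpha_i+\alpha_j)/2}\langle v_{ij},A_{ij}\rangle=0\qquad(0<s\le1). \tag{11}$$

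Let $n:=\min\{\alpha_i:\langle v,e_i\rangle>0\}$, and let $v'$ be the projection of $v$ onto $\mathbb V(c_n-c_{n-1})$. Then $v'\in\mathcal K\setminus\mathcal F_n$. By (6), $v_{ij}=0$ whenever $\alpha_i<n$ or $\alpha_j<n$. The coefficient of $s^n$ in (11) is therefore

$$\langle v',A\rangle=\lim_{t\to0^+}t^{-n}\langle v',u(t)\rangle\neq0,$$

a contradiction. Hence $Q_t^{-1}\tilde u(t)\succeq\gamma e$ for some $\gamma>0$ and all small $t$. Applying $Q_t$ completes the proof. □

Each $e_i$ lies in one simple factor. When working in a factor $\mathbb V_\nu$, we renumber its idempotents so that $\alpha_1\le\dots\le\alpha_{r_\nu}$, and we call these numbers the *orders* of $u$ in $\mathbb V_\nu$. The *critical intervals* of $u$ in $\mathbb V_\nu$ are

$$I_j:=\Big[\frac{\alpha_1+\alpha_j}2,\ \alpha_j\Big),\qquad j=2,\dots,r_\nu .$$

The interval $I_j$ is empty unless $\alpha_1<\alpha_j<\infty$.

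**Lemma 4.2.** *Let $(\zeta(t),x(t),y(t))$ be an analytic arc of triples, and let $L\ge0$ be an integer with*

$$\operatorname{dist}(\zeta(t),\mathcal A)+\varepsilon(t)=o(t^L).$$

*Let $\bar\zeta\in S$ and $\sigma\in\{0,1\}$, and put $u=x+\sigma G(\bar\zeta)$ and $v=y+\sigma F(\bar\zeta)$. If $L$ lies in no critical interval of $u$ or $v$, in any factor, then $\delta(t)=O(t^{L+1})$.*

**Proof.** Since $\mathcal A$ is affine, the hypothesis gives $\zeta^L(t)\in\mathcal A$ for all $t$. Thus $\Phi(\zeta^L(t))$ is a polynomial of degree at most $L$. It differs from $(x(t),y(t))$ by $o(t^L)$, so

$$\Phi(\zeta^L(t))=(x^L(t),y^L(t)). \tag{12}$$

Apply Lemma 4.1 to $u$. Let $c$ be the sum of all $e_i$ with $\alpha_i\le L$, and let $P$ be the projection onto $\mathbb V(c)$. In each factor, $\alpha_j>L$ implies $(\alpha_1+\alpha_j)/2>L$, since $L$ lies in no critical interval. By (10), all components $u_{ij}$ with $\alpha_j>L$ are then $o(t^L)$. Hence $u^L(t)\in\mathbb V(c)$.

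In particular, $u(0)=x(0)+\sigma G(\bar\zeta)$ lies in the face $\mathcal K\cap\mathbb V(c)$, and so do both summands. Therefore $x^L(t)\in\mathbb V(c)$ as well. Using (J3) and (10), we get for small $t>0$

$$x^L(t)=Px(t)+O(t^{L+1})\succeq-Ct^{L+1}c,\qquad \tilde u^L(t)=P\tilde u(t)+O(t^{L+1})\succeq\tfrac\gamma2t^Lc. \tag{13}$$

The same statements hold for $y$ and $v$, with an idempotent $c'$.

Fix a small $t_1>0$, and put $\hat\zeta:=(\tilde\zeta^L(t_1)+\sigma\bar\zeta)/(1+\sigma)\in\mathcal A$. By (12) and (13), $G(\hat\zeta)\succeq\gamma_1c$ and $F(\hat\zeta)\succeq\gamma_1c'$ for some $\gamma_1>0$. Let $\lambda=Ct^{L+1}/\gamma_1$. For small $t$, the point $(1-\lambda)\zeta^L(t)+\lambda\hat\zeta$ lies in $\mathcal A$, and $\Phi$ maps it into $\mathcal K\times\mathcal K$. By Lemma 3.2(b) it is a solution, and its distance from $\zeta(t)$ is $O(t^{L+1})$. □

The last lemma of this section will be used to count critical intervals.

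**Lemma 4.3.** *Let $u,v$ be arcs in $\mathcal K$, with orders $\alpha_i$ and $\beta_i$ in $\mathbb V_\nu$.*

(a) *Let $D>0$, and let $b\ge1$ satisfy $\alpha_1=\dots=\alpha_b$. Take $g\ge1$ of the numbers $D,2D,4D,\dots$, each lying in a critical interval of $u$ in $\mathbb V_\nu$, and let $L$ be the largest of them. Then $b+g\le r_\nu$, $\alpha_{b+g}\le2L$ and $\alpha_1\le L$.*

(b) *If $\langle\tilde u(t),\tilde v(t)\rangle=o(t^N)$ and $\alpha_i+\beta_j\le N$, then $i+j\le r_\nu$.*

**Proof.** (a) If $L'\in I_j$, then $j>b$, $\alpha_1\le L'$ and $\alpha_j\le2L'$. In particular, $I_j$ contains no number $\ge2L'$. So the $g$ numbers lie in intervals with $g$ distinct indices greater than $b$, and the assertion follows.

(b) Let $c$ be the sum of the first $i$ idempotents of $u$ in $\mathbb V_\nu$, and let $c'$ be the sum of the first $j$ idempotents of $v$ in $\mathbb V_\nu$. By (10), $t^{\alpha_i+\beta_j}\langle c,c'\rangle\lesssim\langle\tilde u(t),\tilde v(t)\rangle$. Hence $\langle c,c'\rangle=0$. By (J4), $c+c'$ is an idempotent of $\mathbb V_\nu$, and its trace is $i+j$. □

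## 5. Local error bounds

We prove the bounds for triples, which covers all the residuals at once.

**Lemma 5.1.** *Let $n$ be a positive integer, and let $\Psi$ denote either $\eta+\varepsilon$ or $\eta+\varepsilon\delta$. Suppose that $\delta^n\lesssim\Psi$ fails on some bounded set of triples. Then there are an analytic arc of triples, an analytic arc $\xi(t)$ in $S$, an integer $D\ge1$ and $\gamma>0$ such that*

$$\delta(t)=\|\zeta(t)-\xi(t)\|=\gamma t^D+o(t^D),\qquad \Psi(t)=O(t^{nD+1}).$$

**Proof.** Consider the set of all $(\zeta,x,y,\xi,\lambda)$ such that $(\zeta,x,y)$ is a triple in a fixed large ball, $\xi$ is a solution nearest to $\zeta$, $0<\lambda\le1$, and $\Psi<\lambda\delta^n$. This set is bounded and semialgebraic, and its closure contains a point with $\lambda=0$. Apply Lemma 2.1 at that point. Along the resulting arc, $\delta(t)>0$ for $t>0$ and $\lambda(t)=O(t)$. Let $D$ be the order of vanishing of $\zeta(t)-\xi(t)$. If $D=0$, then $\eta(0)=\varepsilon(0)=0$, so $\zeta(0)\in S$, contrary to $\delta(0)>0$. □

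We begin with the bound in terms of the defect.

**Theorem 5.1.** *Under Assumption 1.1, with $\theta_*$ given by (3) and (4), we have $\delta^{\theta_*}\lesssim\eta+\varepsilon$ on every bounded set of triples.*

**Proof.** Suppose not, and take the arc given by Lemma 5.1. Put $\Lambda=2^kD$ and $N=\theta_*D$. Then $N\ge(p+1)\Lambda\ge2\Lambda$, and $N\ge3\Lambda$ if $k\ge1$. By Lemma 3.2(c),

$$\operatorname{dist}(\zeta(t),\mathcal A)+\varepsilon(t)=o(t^\Lambda). \tag{14}$$

Let $\bar\zeta$ attain the minimum in (3), and put $u=x+G(\bar\zeta)$ and $v=y+F(\bar\zeta)$. For $0\le s,s'\le t$, inequality (9) gives

$$\langle u(s),v(s')\rangle\le[z(s),z(s')]+[z(s),\Phi(\bar\zeta)]+[z(s'),\Phi(\bar\zeta)]=O(t^{N+1}).$$

Thus $\langle\tilde u(t),\tilde v(t)\rangle=o(t^N)$.

Call the $k+1$ numbers $D,2D,\dots,2^kD$ *levels*. Since $\delta(t)$ has order exactly $D$, Lemma 4.2 and (14) show that every level lies in a critical interval of $u$ or $v$. Assign each level to one such interval.

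Fix a factor $\mathbb V_\nu$, and suppose that $g$ levels are assigned to $u$ and $h$ levels to $v$ in this factor. Put $b=\operatorname{rank}G_\nu(\bar\zeta)$ and $b'=\operatorname{rank}F_\nu(\bar\zeta)$. Since $u(0)\succeq G(\bar\zeta)$, (10) shows that the first $b$ orders of $u$ are zero. Likewise the first $b'$ orders of $v$ are zero. We claim that

$$g+h\le r_\nu-\max\{1,b+b'\}. \tag{15}$$

Case (1): $g,h\ge1$. Then $k\ge1$. The largest levels assigned to $u$ and to $v$ are distinct, so their sum is at most $3\Lambda/2$. Put $i=\max\{1,b\}+g$ and $j=\max\{1,b'\}+h$. Lemma 4.3(a) gives $\alpha_i+\beta_j\le3\Lambda\le N$. By Lemma 4.3(b), $i+j\le r_\nu$, which implies (15).

Case (2): $g\ge1$ and $h=0$. For $i=\max\{1,b\}+g$, we have $i\le r_\nu$ and $\alpha_i\le2\Lambda\le N$. If $b'\ge1$, then $\beta_{b'}=0$, and Lemma 4.3(b) gives $i+b'\le r_\nu$. This also holds if $b'=0$, and it implies (15).

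The case $g=0$, $h\ge1$ is symmetric, and the case $g=h=0$ follows from (J4). Summing (15) over the factors gives $k+1\le k$, a contradiction. □

We can now prove the main result.

**Theorem 5.2.** *Under Assumption 1.1, with $\theta=(p+1)2^{r-m}$, we have*

$$\delta^{\theta}\lesssim\eta+\varepsilon\delta$$

*on every bounded set of triples.*

**Proof.** If $k<d$, then $\theta\ge4$ and $\theta_*\le\frac34\theta\le\theta-1$. Theorem 5.1 gives $\delta^{\theta-1}\lesssim\eta+\varepsilon$, and multiplication by the bounded quantity $\delta$ proves the assertion.

Assume that $k=d$ and that the assertion fails. Take the arcs given by Lemma 5.1, and put $\Lambda=2^dD$. Then

$$\eta(t)=O(t^{(p+1)\Lambda+1}),\qquad\varepsilon(t)=O(t^{(p+1)\Lambda-D+1}). \tag{16}$$

In particular $\varepsilon=o(t^\Lambda)$ and $\varepsilon=o(\delta)$. By Lemma 3.2(c), (14) holds with this $\Lambda$.

*Step 1: the averages of $x$ and $y$ are nearly orthogonal.* We show that

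$$[z(s),z(s')]=O(t^{2\Lambda+1})\qquad\text{uniformly for }0\le s,s'\le t. \tag{17}$$

For $p\ge3$, this follows directly from (9) and (16).

Let $p=1$. Then $\Phi$ is affine, and the form $[\cdot,\cdot]$ is positive semidefinite on the range of its linear part. Put

$$z^*(t)=\Phi(\xi(t)),\qquad w(t)=z(t)-z^*(t),\qquad w_0(t)=\Phi(\zeta(t))-z^*(t).$$

We have $\|w_0\|\lesssim\delta$ and $\|w-w_0\|\le\varepsilon$. Also $[w,w]=2\eta-2[z,z^*]\le2\eta$. Hence

$$0\le[w_0(t),w_0(t)]\lesssim\eta(t)+\varepsilon(t)\delta(t)=O(t^{2\Lambda+1}).$$

The Cauchy–Schwarz inequality gives $[w_0(s),w_0(s')]=O(t^{2\Lambda+1})$. By (16), the same estimate holds for $[w(s),w(s')]$. Since $[z^*(s),z^*(s')]=0$,

$$[z(s),z(s')]=[w(s),w(s')]+[z(s),z^*(s')]+[z(s'),z^*(s)].$$

It remains to estimate $[z(s),z^*(s')]$. Because $k=d$, every element of the convex sets $G_\nu(S)$ and $F_\nu(S)$ has rank at most one. Elements of $\mathcal K$ of rank one span extreme rays, so each of these sets lies on a single ray. Consequently

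$$[z(s),z^*(s')]=\sum_l\mu_l(s)\lambda_l(s')$$

is a finite sum with nonnegative analytic functions $\mu_l,\lambda_l$. Here $\lambda_l$ is the coordinate of $z^*$ along one of the rays. By (9), $[z(t),z^*(t)]=O(t^{2\Lambda+1})$. So for each $l$, the orders of vanishing of $\mu_l$ and $\lambda_l$ add up to at least $2\Lambda+1$. Thus $\mu_l(s)\lambda_l(s')=O(t^{2\Lambda+1})$, and (17) is proved.

Integrating (17), we obtain $\langle\tilde x(t),\tilde y(t)\rangle=o(t^{2\Lambda})$.

*Step 2: counting.* By (14) and Lemma 4.2 with $\sigma=0$, each of the $d+1$ levels $D,2D,\dots,2^dD$ can be assigned to a critical interval of $x$ or $y$ containing it. Since $d=\sum_\nu(r_\nu-1)$, some factor $\mathbb V_\nu$ receives at least $r_\nu$ levels. Suppose that $g$ of them are assigned to $x$ and $h$ to $y$. By Lemma 4.3(a), $g,h\le r_\nu-1$, so $g,h\ge1$.

By symmetry, assume that the largest of these levels is assigned to $y$. All the others are at most $\Lambda/2$. Let $\alpha_i,\beta_i$ be the orders of $x,y$ in $\mathbb V_\nu$. Lemma 4.3(a) gives $\alpha_{g+1}\le\Lambda$.

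It also gives $\beta_h\le\Lambda$. For $h=1$ this is its last assertion, and for $h\ge2$ we apply it to the $h-1$ smaller levels assigned to $y$. Thus $\alpha_{g+1}+\beta_h\le2\Lambda$. By Step 1 and Lemma 4.3(b), $g+1+h\le r_\nu$. This contradicts $g+h\ge r_\nu$. □

**Corollary 5.1.** *Let Assumption 1.1 hold, and let $\phi$ be $\phi_{\rm NR}$ or $\phi_\tau$ with $\tau\in(0,4)$. On every bounded subset of $\mathbb E$,*

$$\operatorname{dist}(\zeta,S)\lesssim\|\phi(G(\zeta),F(\zeta))\|^{1/(\theta-1)},\qquad \operatorname{dist}(\zeta,S)\lesssim\rho(\zeta)^{1/\min\{\theta,\theta_*\}} .$$

**Proof.** For the first bound, use the triple $(\zeta,G(\zeta)+s,F(\zeta)+s)$. For $\phi_\tau$, take $s$ from Lemma 2.2. For $\phi_{\rm NR}$, take $s=-\phi_{\rm NR}(G(\zeta),F(\zeta))$, which gives the complementary pair $(G-F)_+$, $(F-G)_+$. In both cases $\varepsilon=2\|s\|$ and $\eta\le\|s\|^2$. Theorem 5.2 yields $\delta^\theta\lesssim\|s\|(\|s\|+\delta)$. If $\|s\|\le\delta$, then $\delta^{\theta-1}\lesssim\|s\|$. Otherwise $\delta^{\theta-1}\lesssim\delta\le\|s\|$.

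For the second bound, use $(\zeta,G(\zeta)_+,F(\zeta)_+)$. On bounded sets $\eta+\varepsilon\lesssim\rho(\zeta)$, so the result follows from Theorems 5.1 and 5.2. □

## 6. Global error bound

We now turn to monotone problems with a strictly feasible point, for which [15] studies level sets. Our regularizing term $\frac12\|(G\circ F)_+\|^2$ is quadratic, so that $\hat f_\tau$ is continuously differentiable. A term with the linear growth required in [15, (9)] cannot be differentiable at the origin.

**Theorem 6.1.** *Let Assumption 1.1 hold, and suppose that $G(\hat\zeta),F(\hat\zeta)\in\operatorname{int}\mathcal K$ for some $\hat\zeta$. For each $\tau\in(0,4)$ there is $C>0$ such that, for all $\zeta\in\mathbb E$,*

$$\operatorname{dist}(\zeta,S)\le C\big(\hat f_\tau(\zeta)^{1/(2\theta-2)}+\hat f_\tau(\zeta)^{1/2}\big),\qquad \operatorname{dist}(\zeta,S)\le C\big(\rho(\zeta)^{1/\min\{\theta,\theta_*\}}+\rho(\zeta)\big).$$

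**Proof.** In this proof the constants are uniform on $\mathbb E$. Put $(\hat x,\hat y)=\Phi(\hat\zeta)$ and

$$M(\zeta):=\langle G(\zeta)-\hat x,F(\zeta)-\hat y\rangle\ge0.$$

Since $\hat y\in\operatorname{int}\mathcal K$, there are $\gamma,C>0$ with $\langle x,\hat y\rangle\ge\gamma\|x\|-C\|x_-\|$ for all $x$. The same holds for $\hat x$. Expanding $M$, we obtain

$$M(\zeta)+\|G(\zeta)\|+\|F(\zeta)\|\lesssim1+\rho(\zeta). \tag{18}$$

In case (A1), both $S$ and the residuals are invariant under translations by the kernel of the linear part of $\Phi$. We may therefore take $\zeta$ orthogonal to this kernel. Then (18) gives $\|\zeta\|\lesssim1+\rho(\zeta)$.

In case (A2), put $x=G(\zeta)$, so that $M(\zeta)=\langle x-\hat x,T(x)-T(\hat x)\rangle$. For a unit vector $v$, monotonicity at $x$ and $\hat x+v$ gives

$$\langle T(x),v\rangle\le\langle T(x),x-\hat x\rangle-\langle T(\hat x+v),x-\hat x-v\rangle\le M(\zeta)+C(1+\|x\|).$$

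Thus $\|T(x)\|\lesssim1+\rho(\zeta)$. Since $\zeta=x-a+T(x)-F(\zeta)$, we again have $\|\zeta\|\lesssim1+\rho(\zeta)$.

The points with $\rho(\zeta)\le1$ therefore lie in a bounded set, and Corollary 5.1 applies to them. For the other points, $\operatorname{dist}(\zeta,S)\lesssim\rho(\zeta)$. Finally, $\rho\lesssim\hat f_\tau^{1/2}$. Indeed, Lemma 2.2 gives $\|G_-\|,\|F_-\|\le\|s\|$, and $\langle G,F\rangle=\operatorname{tr}(G\circ F)\le\sqrt r\,\|(G\circ F)_+\|$. □

Strict feasibility cannot be omitted. On the real symmetric matrices of order two, let $G(X)=X$ and $F(X)=\operatorname{diag}(0,X_{22})$. Every solution has $X_{12}=0$. For $X=vv^T$ with $v=(1/t,t)$, we have $X_{12}=1$, while $\hat f_\tau(X)$ and $\rho(X)$ tend to zero with $t$.

## 7. Sharpness of the exponents

The first example adapts the repeated squaring used by Sturm [18] for feasibility problems.

**Proposition 7.1.** *For every Euclidean Jordan algebra and every odd $p$, there is a convex polynomial $g$ of degree $p+1$ with the following properties. The SCCP with $G(\zeta)=\zeta$ and $F=\nabla g$ has a strictly feasible point, a unique solution $\zeta^*$, and defect $d$. There are points $\zeta_t,\zeta_t'\to\zeta^*$, both at distance at least $t/2$ from $\zeta^*$, such that*

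$$\rho(\zeta_t)=O(t^\theta),\qquad \|\phi_{\rm NR}(\Phi(\zeta_t'))\|+\hat f_\tau(\zeta_t')^{1/2}=O(t^{\theta-1}).$$

**Proof.** If $d=0$, then $\mathbb V=\mathbb R^m$. In this case take $g(\zeta)=\sum_i\zeta_i^{p+1}$ and $\zeta_t=\zeta_t'=(t,\dots,t)$.

Let $d\ge1$. Choose a Jordan frame in each simple factor, and pair its first idempotent with each of the others. List all these pairs as $(c_l,h_l)$, $l=1,\dots,d$. In the Peirce space of $(c_l,h_l)$, choose $w_l$ with $\|w_l\|^2=2$. Put $\zeta^*=\sum_lc_l$, and let $\mathcal L$ be the affine space of all points

$$\zeta^*+\sum_{l=1}^d(\lambda_{l-1}w_l+\lambda_lh_l),\qquad \lambda_0,\dots,\lambda_d\in\mathbb R. \tag{19}$$

Define

$$g(\zeta):=\operatorname{dist}(\zeta,\mathcal L)^2+\langle h_d,\zeta\rangle^{p+1}.$$

The solutions of the SCCP are the minimizers of $g$ on $\mathcal K$, and $g(\zeta^*)=0$.

If the point (19) lies in $\mathcal K$ and $\lambda_l=0$, then $\lambda_{l-1}=0$ by (6). Hence $\zeta^*$ is the only zero of $g$ in $\mathcal K$. Since $F(\zeta^*)=0$ and $\zeta^*$ has rank at most one in each factor, the defect is $d$.

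The same argument shows that $\mathcal K\cap(\mathcal L-\zeta^*)\cap h_d^\perp=\{0\}$. So $g$ grows at least quadratically at infinity on $\mathcal K$. In particular, $g-\langle e,\cdot\rangle$ has a minimizer on $\mathcal K$, at which $\nabla g\succeq e$. Nearby points of $\operatorname{int}\mathcal K$ are strictly feasible.

Let $\zeta_t$ be the point (19) with $\lambda_l=t^{2^l}$. By (5), $\zeta_t\in\mathcal K$. Moreover,

$$g(\zeta_t)=t^\theta,\qquad\langle w_1,\zeta_t\rangle=2t,\qquad F(\zeta_t)=(p+1)t^{p2^d}h_d\in\mathcal K .$$

Thus $\rho(\zeta_t)=(p+1)t^\theta$.

Let $\zeta_t'$ minimize $g-t^{\theta-1}\langle w_1,\cdot\rangle$ on $\mathcal K$. Comparison with $\zeta_t$ gives

$$g(\zeta_t')-t^{\theta-1}\langle w_1,\zeta_t'\rangle\le-t^\theta .$$

Since $g\ge0$, we get $\langle w_1,\zeta_t'\rangle\ge t$. As $\langle w_1,\zeta^*\rangle=0$, both points are at distance at least $t/\sqrt2$ from $\zeta^*$. The same inequality shows that $\zeta_t'$ is bounded and $g(\zeta_t')\to0$, so $\zeta_t'\to\zeta^*$.

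By optimality, $(\zeta_t',F(\zeta_t')-t^{\theta-1}w_1)$ is a complementary pair. The functions $\phi_{\rm NR}$, $\phi_\tau$ and $(x\circ y)_+$ vanish at such pairs and are Lipschitz on bounded sets. This proves the last estimate. □

Proposition 7.1 shows that neither exponent in (2) can be increased. Taking an algebra with $d=k$, it also shows that $\theta_*$ is optimal when $p\ge3$ or $k=0$. The next result covers the remaining case, in which the optimal $\theta_*$ is not a power of two.

**Proposition 7.2.** *For every $k\ge1$, there is a problem satisfying* (A1), *with a unique solution and defect $k$, for which no bound $\operatorname{dist}(\zeta,S)\lesssim\rho(\zeta)^\gamma$ with $\gamma>1/(3\cdot2^k)$ holds near the solution.*

**Proof.** For $k=1$, let $\mathbb V$ be the real symmetric matrices of order three, let $\mathbb E=\mathbb R^4$, and put

$$G(\zeta)=\begin{pmatrix}1&\zeta_3&\zeta_1\\ \zeta_3&0&-\zeta_4/2\\ \zeta_1&-\zeta_4/2&\zeta_2\end{pmatrix},\qquad F(\zeta)=\begin{pmatrix}0&0&0\\0&1&\zeta_2\\0&\zeta_2&\zeta_4\end{pmatrix}.$$

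Both $\langle G(\zeta),F(\zeta)\rangle$ and $\langle G(\zeta)-G(\zeta'),F(\zeta)-F(\zeta')\rangle$ vanish identically. The conditions $G(\zeta),F(\zeta)\succeq0$ force in turn $\zeta_3=\zeta_4=0$, $\zeta_2=0$ and $\zeta_1=0$. So $S=\{0\}$, and the defect is $1$.

At $\zeta=(t,t^2,-t^3/2,t^4)$, we have

$$G(\zeta)+\operatorname{diag}(0,t^6/4,0)=vv^T,\qquad F(\zeta)=ww^T,$$

where $v=(1,-t^3/2,t)$ and $w=(0,1,t^2)$. Hence $\rho(\zeta)\le t^6/4$, whereas $\|\zeta\|\ge t$.

For $k>1$, add variables $\omega_1,\dots,\omega_{k-1}$ and put $\omega_0=\zeta_1$. For $l=1,\dots,k-1$, add a factor of matrices of order two, in which $G$ is $\left(\begin{smallmatrix}1&\omega_l\\ \omega_l&\omega_{l-1}\end{smallmatrix}\right)$ and $F$ is zero. The solution is still unique, and the defect is $k$. Choosing $\omega_l=t^{2^{-l}}$ leaves $\rho$ unchanged and makes the distance to the solution at least $t^{2^{1-k}}$. □

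## 8. Conclusions and final remarks

For solvable monotone polynomial SCCPs, the natural residual and all the residuals $\phi_\tau$ have the same optimal local exponent, $1/((p+1)2^{r-m}-1)$. It depends on the cone only through $r-m$. Under strict feasibility, the smooth merit function $\hat f_\tau$ gives a global error bound without any uniform P-property.

Theorem 5.2 also gives a stability result. If a vector $q$ is added to $F$, then every solution of the new problem in a fixed bounded set lies within $C\|q\|^{1/(\theta-1)}$ of $S$. The points $\zeta_t'$ of Proposition 7.1 show that this exponent is exact.

Monotonicity of $T$ on the whole space is essential. On $\mathbb R^{2n}$, let $T=(\nabla_x\ell,-\nabla_\lambda\ell)$, where $\ell(x,\lambda)=\sum_{i=1}^n\lambda_i(x_i^2-x_{i+1})$ and $x_{n+1}=0$. This quadratic mapping is monotone on the orthant, and all solutions have $x=0$. At $x_i=t^{2^{i-1}}$ and $\lambda=0$, the natural residual is $t^{2^n}$. So for mappings that are monotone only on $\mathcal K$, the exponent must depend on the dimension, and we have not determined its best value. Our proofs also give no explicit constants, since they rest on curve selection.
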